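# Determination of Markov nets by their marginals: regularity of structural imsets and an undecidability result

Claude

*Autonomous unpublished manuscript*

It is proved that no algorithm decides whether a given list of marginals determines every probability measure having the global Markov property with respect to a given undirected graph. Here the variables have finite ranges of unprescribed size and zero probabilities are allowed. The problem remains undecidable when the marginals have bounded dimension and the graph is a subdivision of one fixed graph, hence of bounded treewidth. Studený's conjecture that every structural imset is regular is also proved. An example with eight variables shows that the gluing rule behind regularity does not account for all cases of uniqueness.

AMS classification: 62H22, 68T30, 03D35.

## INTRODUCTION

A probabilistic expert system stores low-dimensional tables in place of a joint distribution and relies on conditional independence (CI) to supply the rest. One therefore needs to know which tables suffice.

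Studený [19] met this question when he related structural imsets to product formulas. To handle zero probabilities he used a rule, called *gluing* below: if $A$ and $B$ are conditionally independent given $C$, pass from the sets $AC$ and $BC$ to $ABC$. He called an imset regular when gluing leads from the sets on its negative side to those on its positive side, and he conjectured that this always happens. In the monograph [20] the product formula was obtained without assuming regularity. There the classes of marginals which suffice by gluing are called *determining*, those which suffice for any reason are called *unimarginal*, and it is asked whether the two concepts coincide.

The natural test case is a Markov net, i.e. the CI-structure of an undirected graph. For strictly positive measures the answer is classical: the marginals suffice iff they cover all cliques (see [13]). Without positivity a Markovian measure need not factorize over cliques [17], and this criterion is no longer available.

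The main result of this paper says that nothing computable can replace it. **For measures with finite domains of arbitrary size, zeros allowed, unimarginality in Markov nets is undecidable.** This holds even if the graph is fixed except for the common length of two paths and every marginal involves at most $k$ variables, where $k$ is an absolute constant. On the way, the regularity conjecture is proved (Lemma 1) and the question from [20] is answered negatively for finite domains (Example 1).

The closest earlier results are the following. The implication problem for CI-statements is undecidable [11,14], even when the premises come from two directed acyclic graphs [15]. For one undirected graph, however, implication is just graph separation [5], so the difficulty found here has another source. In database theory it is undecidable whether some conjunctive queries determine another one under set semantics [6]. The case of path queries is decidable, also when multiplicities are counted [1,12]. For causal diagrams, the do-calculus was recently shown to be incomplete when arbitrary observational and interventional marginals are given [9]. In the present problem the data are plain marginals and the object to be determined is the whole measure.

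The proof translates pairs of Markovian measures with common marginals into actions of partially commuting bijections, and suitable finite actions back into measures. A word problem is then encoded in such actions.

## NOTATION AND BASIC ARRANGEMENTS

Variables are indexed by a finite set $N$, and $\exp N$ is its power set. The union of disjoint sets $A,B$ is written $AB$. A *domain* is a family of nonempty finite sets $X_i$, $i\in N$, and $X_S=\prod_{i\in S}X_i$. A *measure over $N$* is a probability measure $P$ on $X_N$ for some domain. Its marginal on $X_S$ is $P^S$. Two measures with the same domain *agree on $S$* iff $P^S=Q^S$.

Let $G$ be an undirected graph with node set $N$. Denote by $I_G$ the set of triplets $\langle A,B,C\rangle$ of pairwise disjoint sets, with $A,B$ nonempty, such that every path from $A$ to $B$ meets $C$. A measure is *Markovian* iff $A$ and $B$ are conditionally independent given $C$ for all these triplets. It suffices to check the triplets with $ABC=N$.

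A *region* is a nonempty connected set of nodes $R$. Its boundary $bd\,R$ consists of the nodes outside $R$ which have a neighbour in $R$. Two regions *touch* iff they intersect or are joined by an edge. Otherwise they are *apart*.

Let $R_1,\dots,R_m$ be pairwise apart and let $S$ be the complement of their union. By splitting off one region after another we get, for Markovian $P$ and $P^S(x_S)>0$,

$$P(x)=P^S(x_S)\cdot\prod_{j=1}^m P(x_{R_j}\mid x_{bd\,R_j}). \tag{0.1}$$

Bijections are written on the right, so $\omega uv$ means that $u$ is applied first. In a group, $[a,b]=aba^{-1}b^{-1}$.

## 1. DETERMINING CLASSES AND REGULARITY

This section introduces the two concepts of a sufficient class of marginals and settles the conjecture from [19].

**Def. 1** (closed, determining and unimarginal classes)

a) Let $I$ be a set of triplets. A class $\mathcal E\subset\exp N$ is *$I$-closed* iff it contains all subsets of its members and obeys the gluing rule
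$$AC,\,BC\in\mathcal E,\quad \langle A,B,C\rangle\in I\quad\Rightarrow\quad ABC\in\mathcal E .$$

b) A class $\mathcal D\subset\exp N$ is *determining* for $G$ iff every $I_G$-closed class including $\mathcal D$ contains $N$.

c) The class $\mathcal D$ is *unimarginal* for $G$ iff, for every domain, any two Markovian measures which agree on all sets from $\mathcal D$ are equal.

The sets on which two Markovian measures agree form an $I_G$-closed class. Hence every determining class is unimarginal.

**Def. 2** (regular structural imset, after [19])

Imsets are identified here with their natural extensions to $\exp N$. Let $\delta_S$ be the indicator of the element $S$ of $\exp N$ and put
$$i(\langle A,B,C\rangle)=\delta_{ABC}+\delta_C-\delta_{AC}-\delta_{BC}.$$
This imset is *elementary* iff $A$ and $B$ are singletons. An integer-valued function $u$ on $\exp N$ is a *structural imset* iff a positive integer multiple of it is a sum of elementary imsets, repetitions allowed. A triplet $t$ belongs to $I_u$ iff $n\cdot u-i(t)$ is structural for some positive integer $n$.

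Let $\mathcal A_u$, respectively $\mathcal B_u$, consist of the subsets of sets $S$ with $u(S)<0$, respectively $u(S)>0$. The imset $u$ is *regular* iff every $I_u$-closed class $\mathcal E$ with $\mathcal A_u\subset\mathcal E\subset\mathcal B_u$ equals $\mathcal B_u$.

**Lemma 1**

Every structural imset is regular.

*Proof:* Let $\mathcal E\supset\mathcal A_u$ be $I_u$-closed. Put $f(S)=0$ for $S\in\mathcal E$ and $f(S)=1$ otherwise. Write $n\cdot u$ as a sum of elementary imsets and consider a summand $v=i(\langle A,B,C\rangle)$. Its triplet belongs to $I_u$. Therefore
$$f(ABC)=\max\{f(AC),f(BC)\},\qquad f(C)\le\min\{f(AC),f(BC)\},$$
which gives $\sum_S f(S)v(S)\le0$. Summation over $v$ yields $\sum_{S\notin\mathcal E}u(S)\le 0$. No term of this sum is negative, since $\mathcal A_u\subset\mathcal E$. So all its terms vanish and $\mathcal B_u\subset\mathcal E$. ■

**Remark** If $I_u\subset I_G$ and $u(N)>0$, then $\mathcal A_u$ is determining for $G$. Thus the marginals on the negative side of such a product formula always yield the measure by gluing.

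## 2. MARKOV NETS AND ACTIONS

Two translations are established here, from measures to actions and from actions to measures. The first one already gives a unimarginal class which is not determining.

**Def. 3** (scheme, action, layout)

a) A *scheme* is a finite set $M$ of *moves*, some pairs of distinct moves being declared to *commute*.

b) An *action* of $M$ on a set $\Omega$ assigns to each move $v$ a bijection $\omega\mapsto\omega v$ of $\Omega$ so that commuting moves get commuting bijections. For $U\subset M$, the *$U$-orbit* of a point is its orbit under the group generated by the bijections from $U$.

c) A *layout* of $M$ in $G$ assigns to each move $v$ a region $R_v$ so that two distinct moves commute iff their regions are apart.

We use the isomorphism theorem for measures [8, Theorem 17.41].

**Assertion 1**

Given two nonatomic Borel probability measures on a standard Borel space, there is a Borel automorphism of the space which carries the first measure to the second.

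**Lemma 2**

Let a layout of $M$ in $G$ be given and let $P,Q$ be Markovian measures with the same domain. Then there exist an action of $M$ on a set $\Omega$, points $p,q\in\Omega$, and measures $P_\omega$ on $X_N$ ($\omega\in\Omega$) such that:

(a) $P_p=P$ and $P_q=Q$;

(b) $P_\omega$ and $P_{\omega v}$ agree on $N\setminus R_v$, for all $\omega$ and $v$;

(c) $p\,v_1\cdots v_m=q$ whenever $v_1,\dots,v_m$ pairwise commute and $P,Q$ agree on $N\setminus(R_{v_1}\cup\dots\cup R_{v_m})$.

*Proof:* Let $\lambda$ be Lebesgue measure on $[0,1]$. Consider a move $v$ and a configuration $y\in X_{bd\,R_v}$. If $y$ has positive probability under both $P$ and $Q$, Assertion 1 gives a Borel automorphism $\theta_{v,y}$ of $X_{R_v}\times[0,1]$ which carries $P(\cdot\mid y)\otimes\lambda$ to $Q(\cdot\mid y)\otimes\lambda$. For other $y$ let $\theta_{v,y}$ be the identity.

Define an automorphism $\sigma_v$ of $X_N\times[0,1]^M$ as follows. At a point $(x,\xi)$ it applies $\theta_{v,y}$, with $y=x_{bd\,R_v}$, to the pair $(x_{R_v},\xi_v)$. It keeps the other coordinates. If $R_u$ and $R_v$ are apart, neither of $\sigma_u,\sigma_v$ reads a coordinate changed by the other. So they commute.

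Let $\Omega$ be the set of Borel probability measures on $X_N\times[0,1]^M$, let $\omega v$ be the image of $\omega$ under $\sigma_v$, and let $P_\omega$ be the marginal of $\omega$ on $X_N$. Put $p=P\otimes\lambda^M$ and $q=Q\otimes\lambda^M$. Then (a) and (b) hold.

In (c) let $S$ be the set on which $P$ and $Q$ agree, and fix $x_S$ of positive probability. By (0.1), conditionally on $x_S$, the pairs $(x_{R_{v_j}},\xi_{v_j})$ and the remaining $\xi_u$ are independent, both under $p$ and under $q$. The map $\sigma_{v_j}$ turns the conditional law of the $j$-th pair under $p$ into its conditional law under $q$. Since $x_S$ is unchanged and has the same law under $p$ and $q$, (c) follows. ■

**Example 1**

Take two paths $1-2-3-4$ and $1'-2'-3'-4'$. Join every node of the first to every node of the second, except that no edge joins $\{2,3\}$ to $\{2',3'\}$. Let $\mathcal D$ consist of the complements of the six pairs
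$$\{1,4\},\ \{1,3\},\ \{2,4\},\ \{1',4'\},\ \{1',3'\},\ \{2',4'\}.$$

I. *$\mathcal D$ is unimarginal.* Let $P,Q$ be Markovian and agree on $\mathcal D$. Apply Lemma 2 with one move $v_i$ for each region $\{i\}$. Then $pv_1v_4=pv_1v_3=pv_2v_4=q$. Hence $pv_1=pv_2$, and so $pv_2v_3=q$. By (b), $P$ and $Q$ agree on $N\setminus\{2,3\}$. Likewise they agree on $N\setminus\{2',3'\}$, and gluing gives $P=Q$. (For a single path this cancellation is known in database theory, see [12, Example 13].)

II. *$\mathcal D$ is not determining.* It suffices to show that the subsets of members of $\mathcal D$ form an $I_G$-closed class. Let $\langle A,B,C\rangle\in I_G$, let $AC$ miss a listed pair $U$, and let $BC$ miss a listed pair $W$. Suppose that $ABC$ meets both pairs. Then $B$ meets $U\setminus W$ and $A$ meets $W\setminus U$. But the symmetric difference of any two distinct listed pairs is connected, and here it misses $C$. This contradicts separation.

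For the opposite translation a condition on the action is needed.

**Def. 4** (split point)

A point $\omega$ of an action is *split* iff its $U$-orbit and its $W$-orbit have only $\omega$ in common whenever every move from $U\subset M$ commutes with every move from $W\subset M$.

**Lemma 3**

Let $M$ act on a finite set $\Omega$, and let $p\ne q$ be split points of one $M$-orbit. Then for every layout of $M$ in $G$ there exist Markovian measures $P\neq Q$, with the same domain, having the following property. They agree on each $S\subset N$ such that $q$ lies in the $M(S)$-orbit of $p$, where
$$M(S)=\{v\in M;\ R_v\cap S=\emptyset\}.$$

*Proof:* I. *A finite group.* Identify a move $v$ with the element of $\prod_{W\subset M}Sym(\Omega)$ whose $W$-th component is the bijection of $v$ if $v\in W$, and the identity otherwise. Commuting moves give commuting elements. Let $H_U$ be the subgroup generated by $U\subset M$ and put $H=H_M$. The group $H$ acts on $\Omega$ through its component $W=M$.

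The formula $\rho_U(h)_W=h_{U\cap W}$ defines a homomorphism which fixes the moves from $U$ and sends the other moves to $1$. So $H_U$ is the set of fixed points of $\rho_U$ in $H$. As $\rho_U\circ\rho_W=\rho_{U\cap W}$, we get
$$H_U\cap H_W=H_{U\cap W}. \tag{2.1}$$

II. *The measures.* Let $X_i$ be the set of left cosets of $H_{M(\{i\})}$ in $H$. Let $x(h)\in X_N$ be the list of the cosets containing $h$. By (2.1),
$$x(h)_S=x(h')_S\quad\text{iff}\quad h^{-1}h'\in H_{M(S)}. \tag{2.2}$$
Since $M(N)=\emptyset$, the map $h\mapsto x(h)$ is injective.

For $\omega\in\{p,q\}$ put $F_\omega=\{h\in H;\ ph=\omega\}$. Let $P$ and $Q$ be the laws of $x(h)$ for $h$ uniform on $F_p$ and on $F_q$ respectively. Their supports are disjoint. If $q=pg$ with $g\in H_{M(S)}$, then $h\mapsto hg$ is a bijection of $F_p$ onto $F_q$ which preserves $x(h)_S$. Hence $P^S=Q^S$.

III. *The Markov property.* Let $\langle A,B,C\rangle\in I_G$ with $ABC=N$. A region missing $C$ lies in $A$ or in $B$. Thus $M(C)$ is the disjoint union of $U=M(BC)$ and $W=M(AC)$, and every move from $U$ commutes with every move from $W$. By (2.1), $H_{M(C)}$ is the direct product of $H_U$ and $H_W$.

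Fix $\omega\in\{p,q\}$ and $h\in F_\omega$. The elements of $F_\omega$ with the same $C$-configuration as $h$ are the products $hab$ with $a\in H_U$, $b\in H_W$ and $\omega a=\omega b^{-1}$. As $\omega$ is split, the last condition says that $\omega a=\omega$ and $\omega b=\omega$. So, given the $C$-configuration, $a$ and $b$ are independent. By (2.2), $x(hab)_A=x(ha)_A$ and $x(hab)_B=x(hb)_B$. This proves the required CI-statement. ■

**Remark** Random cosets as random variables come from Chan and Yeung [4]. Groups equipped with the maps $\rho_U$ are the retractable groups used in [2].

## 3. THE WORD PROBLEM

The actions in Lemma 2 are infinite, while Lemma 3 needs finite ones. This section provides a form of the word problem which bridges the gap.

Call a word in the generators of a group $\Gamma$ and their inverses *trivial* iff it equals $1$ in $\Gamma$. Call it *surviving* iff some homomorphism of $\Gamma$ to a finite group sends it to an element other than $1$.

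The next lemma is a variant of Slobodskoi's theorem [18] (see also [3]), and no novelty is claimed for it. A proof is included because this exact form is needed. It combines Gurevich's result on semigroups [7] with the presentation of Steinberg groups by Krstić and McCool [10].

**Lemma 4**

There is a finitely presented group $\Gamma$ such that no recursive set of words contains all trivial words and no surviving word.

*Proof:* I. *A rewriting system.* Fix a deterministic Turing machine whose sets of accepted and of rejected inputs cannot be separated by a recursive set. As usual, write its configurations as words with end markers and one state letter, and its steps as finitely many rules $u\to u'$. The set of configurations is closed under applying the rules in both directions. Each configuration admits at most one forward step, and halting configurations admit none.

Add a letter $\tau$ and let $Z$ be the resulting alphabet. The *defining pairs* are $(u,u'\tau)$ for the rules $u\to u'$, and $(z\tau,\tau z)$ for $z\in Z$.

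II. *The group.* Take generators $g_{ij}(z)$, where $z\in Z$ and $i\ne j$ belong to $\{1,\dots,5\}$. Impose the following relations for $z,z'\in Z$:

(S.1) $g_{ij}(z)$ commutes with $g_{kl}(z')$ if $j\ne k$ and $i\ne l$;

(S.2) for $i\neq k$, the element $[g_{ij}(z),g_{jk}(z')]$ does not depend on $j\notin\{i,k\}$.

We claim that $g_{ij}(u)$ can be defined for all nonempty words $u$ over $Z$ so that
$$g_{ik}(uu')=[g_{ij}(u),g_{jk}(u')]\qquad\text{for distinct } i,j,k. \tag{3.1}$$
For length two this is (S.2). Suppose it is done up to length $m\ge2$. Then (S.1) extends to pairs of words of length at most $m$ each. This follows by induction on their total length: expand one of the two elements by (3.1), with a middle index outside $\{i,j,k,l\}$.

Cut a word of length $m+1$ into nonempty parts $u_1u_2u_3$. For distinct $i,j,l,k$ put
$$a=g_{ij}(u_1),\qquad b=g_{jl}(u_2),\qquad c=g_{lk}(u_3),$$
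$$f=[a,b]=g_{il}(u_1u_2),\qquad h=[b,c]=g_{jk}(u_2u_3).$$
Then $a$ commutes with $c$, and $h$ commutes with $f$ and $c$. Hence $aha^{-1}=[fb,c]=h[f,c]$, and so $[a,h]=[f,c]$.

Thus two choices in (3.1) give the same element whenever they differ both in the cut and in the middle index. There are at least two cuts and three middle indices, so all choices give the same element. This proves the claim.

The group $\Gamma$ is obtained by adding, for all $i\ne j$, the relations $g_{ij}(u)=g_{ij}(u')$ for the defining pairs $(u,u')$, and $g_{ij}(z^+)=1$ for the accepting state letter $z^+$. To an input with initial configuration $u_0$ assign a word $w$ representing $g_{12}(u_0)$. It can be computed by (3.1).

III. *Accepted inputs.* The defining pairs transform $u_0$ into a word containing $z^+$. By (3.1), $w$ is trivial.

IV. *Rejected inputs.* Let the run stop after $T$ steps in a configuration $u_T$. Let $\mathcal W$ consist of all words obtained, for some $0\le m\le T$, by inserting $m$ letters $\tau$ into a configuration which leads to $u_T$ in exactly $T-m$ steps. This set is finite and contains $u_0$, and none of its words contains $z^+$. By determinism it is closed under replacing either side of a defining pair by the other.

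Take the free associative algebra on $Z$ over the two-element field. Factor it by the ideal generated by the differences of defining pairs and by the words which are not contiguous subwords of members of $\mathcal W$. The quotient ring is finite, and $z^+=0$ in it. The sum of the coefficients of the words from $\mathcal W$ vanishes on the ideal, so $u_0\ne0$ in the quotient.

Send $g_{ij}(z)$ to the elementary $5\times5$ matrix $1+zE_{ij}$ over this ring. Then $g_{ij}(u)$ goes to $1+uE_{ij}$ and all relations of $\Gamma$ hold. So $w$ is surviving.

A recursive set as in the lemma would therefore separate the accepted inputs from the rejected ones. ■

## 4. THE SCHEME GIVEN BY A WORD

From now on $\Gamma$ is fixed, with a finite generating set $\Delta$ and finitely many nonempty relators. A nonempty word $w$ is translated first into a system of equations and then into a scheme. The first step rests on Mihailova's construction in the product of two free groups [16].

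**Def. 5** (labels, the system given by a word)

The scheme $\Lambda$ of *labels* consists of the moves $l_\gamma,r_\gamma$ for $\gamma\in\Delta\cup\{1\}$ and of two further moves $c,d$. Every $l_\gamma$ commutes with every $r_{\gamma'}$, and $c$ commutes with $d$. No other labels commute. Put
$$L(\gamma)=l_\gamma l_1^{-1},\qquad R(\gamma)=r_\gamma r_1^{-1},\qquad R(\gamma^{-1})=r_1r_\gamma^{-1},$$
and extend $R$ to words by concatenation.

An *equation* has the form $sa=t$, where $s,t$ are unknowns and $a$ is a label. The system $\Sigma_w$ consists of
$$s_0\,L(\gamma)R(\gamma^{-1})=s_0\qquad\text{for }\gamma\in\Delta, \tag{4.1}$$
$$s_0\,R(u)=s_0\qquad\text{for the relators } u, \tag{4.2}$$
$$s_0\,R(w)=s_1, \tag{4.3}$$
$$t_a\,a=s_0,\qquad s_1\,a=t'_a\qquad\text{for }a\in\{c,d\}. \tag{4.4}$$
Each of (4.1)–(4.3) abbreviates a chain of equations, one for each letter, with new intermediate unknowns. A step $sa^{-1}=t$ is written as $ta=s$.

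A *solution* in an action of $\Lambda$ assigns points to the unknowns so that all equations hold. We use the same symbol for an unknown and its value.

**Lemma 5**

(a) If $w$ is trivial, then $s_0=s_1$ in every solution of $\Sigma_w$.

(b) If $w$ is surviving, then $\Sigma_w$ has a solution in an action of $\Lambda$ by involutions on a finite set $\Omega_0$, with the following property. For each label $a$ there is a function $f_a:\Omega_0\to\{0,1\}$ which is invariant under all labels commuting with $a$ and satisfies $f_a(s)=0$, $f_a(t)=1$ for every equation $sa=t$ of $\Sigma_w$.

*Proof:* (a) The elements $u$ of the free group on $\Delta$ with $s_0R(u)=s_0$ form a subgroup containing the relators. The maps $L(\gamma)$ commute with all maps $R(u)$. So (4.1) gives $s_0L(\gamma)^\varepsilon=s_0R(\gamma)^\varepsilon$ for $\varepsilon=\pm1$. For $u$ in the subgroup,
$$s_0R(\gamma^\varepsilon u\gamma^{-\varepsilon})=s_0L(\gamma)^\varepsilon R(u)R(\gamma)^{-\varepsilon}=s_0R(u)L(\gamma)^\varepsilon R(\gamma)^{-\varepsilon}=s_0 .$$
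The subgroup is therefore normal and contains $w$.

(b) Let $F$ be a finite quotient of $\Gamma$ in which $w\ne1$. On $F\times\{0,1\}^2$ let the labels act by the exchanges
$$l_\gamma:\ (g,0,j)\leftrightarrow(\gamma g,1,j),\qquad r_\gamma:\ (g,i,0)\leftrightarrow(g\gamma,i,1).$$
Every $l_\gamma$ commutes with every $r_{\gamma'}$. Put $s_0=(1,0,0)$ and $s_1=(w,0,0)$. This solves (4.1)–(4.3), and $s_0\ne s_1$.

Add six new points $s_ic,\ s_id,\ s_icd$ $(i=0,1)$, fixed by all $l_\gamma$ and $r_\gamma$. On each set $\{s_i,s_ic,s_id,s_icd\}$ let $c,d$ act as commuting involutions, as the names indicate. Let them fix all other points. Then $t_a=s_0a$ and $t'_a=s_1a$ solve (4.4).

Put $f_{l_\gamma}(g,i,j)=i$ and $f_{r_\gamma}(g,i,j)=j$, with value $0$ at the new points. Let $f_c$ be the indicator of $\{s_0,s_0d,s_1c,s_1cd\}$, and define $f_d$ symmetrically. These functions have the required properties. ■

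Lemma 2 supplies equations only between two points, $p$ and $q$. The next definition makes every unknown an intermediate point on a way from $p$ to $q$.

**Def. 6** (the scheme given by a word, routes)

The scheme $M_w$ consists of $\Lambda$ and of new moves, called $\alpha$-moves and $\beta$-moves. Each new move is *owned* by an unknown.

- Every unknown $s$ owns two moves $\alpha_s,\beta_s$.
- For every equation $e$ of the form $sa=t$, the unknown $s$ owns three further moves $\alpha_e,\beta'_e,\alpha'_e$, and $t$ owns three further moves $\beta_e,\alpha''_e,\beta''_e$.

The two *ties* of this equation are the sequences
$$\alpha_e,\ \beta'_e,\ \alpha'_e,\ \beta_s\qquad\text{and}\qquad \beta_e,\ \alpha''_e,\ \beta''_e,\ \alpha_t .$$
The *routes* are the pairs $\{\alpha_s,\beta_s\}$, the pairs of consecutive moves in ties, and the triples $\{\alpha_e,a,\beta_e\}$. Two moves commute iff they commute in $\Lambda$ or belong to a common route.

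In the graph of commuting pairs,
$$\text{no cycle of length four contains a new move.} \tag{4.5}$$
Indeed, the inner moves of a tie have degree two and its ends do not commute. So a cycle using an edge of a tie has length at least five. When these edges are deleted, the only cycles through new moves are the triangles $\{\alpha_e,a,\beta_e\}$.

**Lemma 6**

If $w$ is surviving, then $M_w$ has a finite action with split points $p\neq q$ such that $pcd=q$ and the product of the moves of every route sends $p$ to $q$.

*Proof:* I. *The action.* Take $\Omega_0$ and the solution from Lemma 5(b). Let $\Omega$ be the disjoint union of $\Omega_0$, a copy $\overline\Omega_0=\{\overline\omega;\ \omega\in\Omega_0\}$ with the copied action of $\Lambda$, and the cube $K=\{0,1\}^\Lambda$. On $K$ a label flips its own coordinate. Let $p$ be the zero vector of $K$ and put $q=pcd$.

For an equation $e$ of the form $sa=t$ we have $s\ne t$, since $f_a(s)\ne f_a(t)$. So the following eight points are distinct. We call them the *cube of $e$* and give them three binary coordinates:

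| 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|
| $p$ | $s$ | $pa$ | $t$ | $\overline t$ | $qa$ | $\overline s$ | $q$ |

The label $a$ preserves this cube and flips its second coordinate. Let $\alpha_e$ flip the first coordinate and $\beta_e$ the third, both fixing all points outside the cube. Then $\alpha_e,a,\beta_e$ commute and $p\,\alpha_e a\beta_e=q$.

Let each remaining $\alpha$-move, respectively $\beta$-move, owned by $s$ act as the product of transpositions
$$(p\ \ s)(\overline s\ \ q),\qquad\text{respectively}\qquad (p\ \ \overline s)(s\ \ q). \tag{4.6}$$
The table shows that on the set $\{p,s,\overline s,q\}$ *every* move owned by $s$ acts by (4.6). The two moves of a two-element route have a common owner $s$, and at least one of them fixes everything outside this set. So they commute, and their product sends $p$ to $q$.

II. *A symmetry.* Consider the involution which acts as $cd$ on $K$ and exchanges $\omega$ with $\overline\omega$. It is the antipodal map on the cube of each equation. It commutes with all moves and exchanges $p$ with $q$. Hence it suffices to prove that $p$ is split.

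III. *Reduction to one move.* Let $U,W$ be nonempty sets as in Def. 4. They are disjoint. If both consist of labels, the two orbits of $p$ are subcubes of $K$ with disjoint sets of directions, and they meet only in $p$.

Otherwise, by (4.5), one of the two sets is a singleton $\{v\}$, with orbit $\{p,pv\}$. It remains to find, for every move $v$, a set which contains $p$, omits $pv$, and is invariant under all moves commuting with $v$.

IV. *New moves.* For $v=\alpha_e$ the commuting moves are $a,\beta_e,\beta'_e$. They preserve $\{p,pa,\overline t,\overline s\}$, which omits $pv=s$.

For $v=\beta_e$ they are $a,\alpha_e,\alpha''_e$. They preserve $\{p,s,pa,t\}$, which omits $pv=\overline t$.

Any other $\alpha$-move owned by $s$ commutes only with $\beta$-moves owned by $s$, so the set $\{p,\overline s\}$ serves. For any other $\beta$-move owned by $s$ use $\{p,s\}$.

V. *Labels.* Let $v=a\in\Lambda$. Extend $f_a$ to $\Omega$ by $f_a(\overline\omega)=1-f_a(\omega)$ and, for $\kappa\in K$, by
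$$f_a(\kappa)=\begin{cases}\kappa_a & \text{if } a\in\{c,d\},\\ \kappa_a+\kappa_c \bmod 2 & \text{otherwise.}\end{cases}$$
The extension is invariant under the labels commuting with $a$. On the cube of any equation $e$ with label $a$ it equals the second coordinate, so it is invariant under $\alpha_e$ and $\beta_e$ as well. No other move commutes with $a$. Since $f_a(p)=0$ and $f_a(pa)=1$, the zero set of $f_a$ serves. ■

**Lemma 7**

Let a layout of $M_w$ in a graph $G$ be given and put $S_0=N\setminus(R_c\cup R_d)$. Let $\mathcal D$ consist of

- the sets $N\setminus\bigcup_{v\in U}R_v$, where $U$ is a route, and
- some subsets of $S_0$ from which $S_0$ can be obtained by gluing.

If $w$ is trivial, then $\mathcal D$ is unimarginal for $G$. If $w$ is surviving, it is not.

*Proof:* The second statement follows from Lemmas 6 and 3. For subsets of $S_0$ use the equality $pcd=q$.

Let $w$ be trivial and let $P,Q$ be Markovian measures which agree on $\mathcal D$. Take the action from Lemma 2. Every two-element route $\{\alpha,\beta\}$ gives $p\alpha=q\beta^{-1}$. These routes connect all moves with a given owner. So for each unknown $s$ there is a point $\omega_s$ such that
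$$p\alpha=\omega_s=q\beta^{-1}$$
for all $\alpha$-moves $\alpha$ and all $\beta$-moves $\beta$ owned by $s$.

For an equation $sa=t$, the route $\{\alpha_e,a,\beta_e\}$ gives $\omega_sa=q\beta_e^{-1}=\omega_t$. Thus the points $\omega_s$ solve $\Sigma_w$. By Lemma 5(a), $\omega_{s_0}=\omega_{s_1}$.

Let $a\in\{c,d\}$. By (4.4), the label $a$ commutes with some $\alpha$-move $\alpha$ owned by $s_1$ and with some $\beta$-move $\beta$ owned by $s_0$. We now have $p\alpha\beta=q$. The regions $R_\alpha$ and $R_\beta$ miss $R_a\cup bd\,R_a$. By Lemma 2(b), $P$ and $Q$ agree on $R_a\cup bd\,R_a$.

They also agree on $S_0$, by gluing. Formula (0.1) for the regions $R_c,R_d$ gives $P=Q$. ■

## 5. UNDECIDABILITY RESULT

The schemes $M_w$ grow with $w$, and most pairs of their moves do not commute. This section shows that all of them nevertheless have layouts in subdivisions of one graph, with every route covering all but a bounded number of nodes. The main theorem follows.

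Let $\ell$ be the length of $R(w)$. Give the successive unknowns of the chain (4.3) the *levels* $0,1,\dots,\ell$. Give $t'_c,t'_d$ the level $\ell$ and all remaining unknowns the level $0$. A new move gets the level of its owner. The levels of two commuting new moves then differ by at most one.

The equations (4.1), (4.2) and (4.4) do not depend on $w$. So there is a constant $m$, independent of $w$, such that each level has at most $m$ moves. Number the moves within each level. The *colour* of a new move is the pair formed by its level modulo $3$ and its number. Colours belong to the fixed set $J=\{0,1,2\}\times\{1,\dots,m\}$.

**Def. 7** (the graphs $G_n$)

The *core* has the node set $N_0$ consisting of the labels, two *hubs* $h^-,h^+$, and *ports* $\pi^-,\pi^+$ for all $\pi\in\Lambda\cup(J\times J)$. Its edges join

- any two distinct labels which do not commute,
- each label $a$ to $a^-$ and to $a^+$,
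- $\pi^-$ to $\pi^+$ for $\pi\in J\times J$,
- $h^-$ to every port $\pi^-$, and $h^+$ to every port $\pi^+$.

For $n\ge2$, the graph $G_n$ is obtained from the core by adding two paths $y_0,\dots,y_n$ and $z_0,\dots,z_n$ with new inner nodes, where $y_0=z_0=h^-$ and $y_n=z_n=h^+$. Put $k=card\,N_0+2$.

Every $G_n$ is a subdivision of $G_2$. In particular, these graphs have bounded degree and bounded treewidth.

**Lemma 8**

For $n=\ell+3$ one can compute a layout of $M_w$ in $G_n$ and a class $\mathcal D$ as in Lemma 7 whose members have at most $k$ elements.

*Proof:* I. *The regions.* For a label $a$ put $R_a=\{a\}$.

For an $\alpha$-move of level $i$ and colour $\chi$, its region consists of

- the nodes $y_0,\dots,y_i$ and $z_0,\dots,z_{\ell-i}$,
- the ports $a^-$ for the labels $a$ not commuting with it,
- the ports $(\chi,\psi)^-$ for those colours $\psi$ such that it commutes with no $\beta$-move of colour $\psi$.

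For a $\beta$-move of level $j$ and colour $\psi$, its region consists of

- the nodes $y_{j+3},\dots,y_n$ and $z_{\ell-j+3},\dots,z_n$,
- the ports $a^+$ for the labels $a$ not commuting with it,
- the ports $(\chi,\psi)^+$ for all $\chi\in J$.

Each of these sets is connected through its hub.

II. *They form a layout.* Any two $\alpha$-moves do not commute, and their regions share $h^-$. The same holds for $\beta$-moves and $h^+$. Pairs involving a label are correct by construction.

Consider moves $\alpha$ and $\beta$ with levels $i,j$ and colours $\chi,\psi$. Their regions touch along the first path iff $j\le i-2$, and along the second path iff $j\ge i+2$. In both cases the moves do not commute, as required.

Let $|i-j|\le1$. Then the regions touch iff $(\chi,\psi)^-\in R_\alpha$. But $\beta$ is the only move of colour $\psi$ with level in $\{i-1,i,i+1\}$. So this port belongs to $R_\alpha$ iff $\alpha$ does not commute with $\beta$.

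III. *The class.* Every route contains an $\alpha$-move and a $\beta$-move whose levels satisfy $|i-j|\le1$. Their regions contain both hubs and leave exactly $(j-i+2)+(i-j+2)=4$ inner nodes of the paths uncovered. So the set assigned to the route has at most $k$ elements.

As subsets of $S_0=N\setminus\{c,d\}$ take $N_0\setminus\{c,d\}$ and the sets
$$\{h^-,h^+,y_i,y_{i+1}\},\qquad\{h^-,h^+,z_i,z_{i+1}\}\qquad(1\le i\le n-2).$$
The set $\{h^-,h^+,y_i\}$ separates $y_1,\dots,y_{i-1}$ from $y_{i+1}$. So successive gluing yields the whole first path, and likewise the second one. The hubs separate the inner nodes of either path from the rest of the graph. Two more gluing steps yield $S_0$. ■

**THEOREM**

Let unimarginality be understood as in Def. 1, i.e. for all finite domains and with zero probabilities allowed.

(a) For the graphs $G_n$ and the constant $k$ from Def. 7, no algorithm decides, given $n$ and a class $\mathcal D$ of sets with at most $k$ elements, whether $\mathcal D$ is unimarginal for $G_n$.

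(b) No algorithm decides, given an undirected graph $G$ and a class $\mathcal D$ each of whose members omits at most three nodes, whether $\mathcal D$ is unimarginal for $G$.

*Proof:* (a) From a nonempty word $w$ compute $n$ and $\mathcal D$ by Lemma 8. By Lemma 7, a decision algorithm would accept this instance whenever $w$ is trivial and reject it whenever $w$ is surviving. This contradicts Lemma 4.

(b) Take $N=M_w$ and join two distinct moves iff they do not commute. Then $R_v=\{v\}$ is a layout. Let $\mathcal D$ consist of the complements of the routes and the complement of $\{c,d\}$. Apply Lemmas 7 and 4 as before. ■

**Consequence 1**

Among the instances from part (a), the unimarginal ones do not form a recursively enumerable set. Moreover, no computable function of the instance bounds the size of the smallest domain on which unimarginality fails, when it does fail.

*Proof:* For a fixed domain, the existence of two distinct Markovian measures which agree on $\mathcal D$ is expressed by polynomial equations and inequalities with integer coefficients. It is decidable by Tarski's theorem [21]. Trying all domains enumerates the instances which are not unimarginal. An enumeration of the other instances, or a computable bound on the domain, would therefore give a decision algorithm. ■

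## CONCLUSIONS

For measures with finite domains, the relation between product formulas, gluing and uniqueness is as follows.

- Gluing always leads from the negative side of the product formula of a structural imset to its positive side, as conjectured in [19].
- Marginals can determine a Markovian measure when gluing does not, already with eight variables.
- No recursively enumerable system of sound rules derives all unimarginal classes, even for marginals of bounded dimension in Markov nets of bounded treewidth.

Both freedoms in the theorem are essential. For a prescribed domain the problem is decidable, and for strictly positive measures it reduces to covering the cliques.

The core graph and the constant $k$ depend on the presentation of $\Gamma$. They are large, and no attempt was made to reduce them. The paper leaves open the least treewidth at which undecidability appears, as well as the cases of cycles and of planar graphs.
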